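\documentclass[a4paper,12pt]{article}
\usepackage{natbib,amsthm,amsmath,amssymb,fullpage}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\title{An exact efficiency bound for posterior inference on the volatility of a diffusion with about $\sqrt n$ jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A posterior for the volatility of a jump diffusion can be built without a model for the jumps and, for each fixed jump path, can reach the no-jumps Cram\'er--Rao bound. We ask how much of this efficiency survives when the credible limits must be valid uniformly over the jumps. The volatility $\theta$ is constant and there are $n$ equally spaced observations. The jumps are independent of the Brownian motion, their number is at most a known $k$, and they are otherwise arbitrary. For $k=n^{1/2+o(1)}$ we find the minimax length of an equal-tailed interval for $\log\theta$, determining its excess over the no-jumps length up to a factor $1+o(1)$. A tempered and shifted version of the no-jumps posterior attains it. Within this range of $k$, the excess is asymptotic to $\frac4\pi\frac kn\log(\sqrt n/k)$ if $k/\sqrt n\to0$, and to $\frac\pi2\frac kn/\log(k/\sqrt n)$ if $k/\sqrt n\to\infty$. Under the underlying bias--variance criterion, truncation gives the constant $2$ in the first case and the empirical characteristic function gives $2$ in the second, so neither is optimal. The Cram\'er--Rao variance is uniformly attainable if and only if $k=o(\sqrt n)$.
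\end{abstract}

\section{Introduction}
\label{S:intro}

When an asset price is modeled as a jump diffusion, the volatility is often the only quantity of interest, and one would like to say as little as possible about the jumps. The basic model is
\begin{equation}
\label{eq:model}
X_s=\beta s+\theta^{1/2}W_s+J_s,\qquad s\in[0,1],
\end{equation}
where $W$ is a standard Brownian motion and $J$ is a pure jump process, independent of $W$, with finitely many jumps. The process is observed at times $i/n$. \citet{mod} proposed to fit, on purpose, the model with no jumps, and then to repair the posterior by tempering and shifting it. Both repairs are computed by thresholding the increments, as in \citet{mancini}. They proved that the result is asymptotically normal with variance $2\theta^2/n$, the Cram\'er--Rao bound in the absence of jumps, and that its credible intervals have the right limiting coverage. \citet{wfk} extended the method to infinite activity and microstructure noise.

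For a fixed $J$ the variance $2\theta^2/n$ cannot be lowered. The guarantee, however, is not uniform in $J$. With a threshold $n^{-\omega}$, $\omega\in(0,\frac12)$, a set of $k$ jumps of half that size in distinct windows goes undetected and moves the posterior center by about $kn^{-2\omega}/4$. If $\omega<\frac14$, a single such jump destroys the coverage. Since the appeal of the method is that the jumps are left unspecified, the natural improvement is a posterior that is valid for \emph{all} jump processes with at most $k$ jumps. Our goal is to find how concentrated such a posterior can be.

Existing results answer this up to unspecified constants. Given $J$, the increments follow a sparse Gaussian sequence model, in which the minimax rate for the noise variance is $n^{-1/2}\vee k/[n\{1+\log_+(k^2/n)\}]$; see \citet{ccnt} and \citet{kotekal}, and also \citet{caijin}. The rate is attained with the empirical characteristic function, which plays the same role for infinite-activity jumps in \citet{jacodreiss} and \citet{jacodtodorov}. \citet{flm} optimize the threshold within the class of truncation estimators, and \citet{wcg} obtain rates for adaptive intervals for the null mean in the sequence model. A rate cannot be compared with the Cram\'er--Rao bound, which is a statement about a constant.

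In Section~\ref{S:bound} we introduce a function $V$ whose square replaces the Cram\'er--Rao constant $2$. Theorem~\ref{thm:V} gives its exact behavior at zero and infinity, and Theorem~\ref{thm:lower} shows that it bounds every uniformly valid equal-tailed interval, Bayesian or not. In Section~\ref{S:attain} we show that, for $k=n^{1/2+o(1)}$, the purposely misspecified posterior attains the bound once its temperature and shift are chosen differently. Section~\ref{S:compare} shows that the familiar corrections fall short: truncation by a factor $\pi/2$ in the excess length when $k/\sqrt n$ is small, and the characteristic function by a factor $4/\pi$ when it is large. The corrections that achieve the optimal constants are built from the oscillating functions $e^{i\tau x^2/2}$.

\section{A uniform efficiency bound}
\label{S:bound}

Fix $B\ge0$ and a compact interval $\Theta\subset(0,\infty)$ of positive length. Let $\cP_k$ be the set of models \eqref{eq:model} with $|\beta|\le B$, $\theta\in\Theta$, and $J$ independent of $W$ with at most $k$ jumps. The data are $Y_i=n^{1/2}(X_{i/n}-X_{(i-1)/n})$, $i=1,\dots,n$. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ and $\phi$ are the distribution function and density of $Z\sim\nm(0,1)$. An interval $[\underline\theta,\overline\theta]\subset(0,\infty)$ is \emph{valid} if
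\begin{equation}
\label{eq:valid}
\prob(\theta<\underline\theta)\le\alpha/2\quad\text{and}\quad\prob(\theta>\overline\theta)\le\alpha/2\qquad\text{for all }\prob\in\cP_k.
\end{equation}
Let $\ell_n(k)$ be the infimum of those $\ell$ for which some valid interval always has $\log(\overline\theta/\underline\theta)\le\ell$. The no-jumps benchmark is $2z(2/n)^{1/2}$.

We also want a notion that applies directly to posteriors. Say that a data-dependent measure $\Pi_n$ is \emph{calibrated with variance $v$} if two conditions hold. First, for some statistics $T_n$, the total variation distance $d\bigl(\Pi_n,\nm(T_n,v\theta^2/n)\bigr)$ tends to zero in probability, uniformly over $\cP_k$. Second, the $\alpha/2$ and $1-\alpha/2$ quantiles of $\Pi_n$ satisfy \eqref{eq:valid} with $\alpha/2+o(1)$ in place of $\alpha/2$.

To see what the bound should be, consider estimating $\theta$ from an average of $\psi(Y_i/\theta^{1/2})$, as in \citet{asj}. For an even real function $\psi\in L^2(\phi)$, which we call a score, define its mean function $\Psi(\mu)=\E\psi(Z+\mu)$ and
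\[
c(\psi)=\tfrac12\E\{(Z^2-1)\psi(Z)\}=\tfrac12\Psi''(0),\qquad
\sigma^2(\psi)=\var\psi(Z),\qquad
b(\psi)=\sup_\RR\Psi-\inf_\RR\Psi.
\]
The average responds to $\log\theta$ at rate $c(\psi)$, its standard deviation is about $\sigma(\psi)n^{-1/2}$, and $k$ jumps can move its mean over a range of length $kb(\psi)/n$. Allowing for both errors suggests an interval for $\log\theta$ of length $2zn^{-1/2}V_\psi(t_n)$, where
\[
V_\psi(t)=\frac{\sigma(\psi)+t\,b(\psi)}{|c(\psi)|},\qquad t_n=\frac{k}{2z\sqrt n},
\]
and $V_\psi=\infty$ if $c(\psi)=0$. Let $\cS$ be the space of $C^2$ scores for which $\|\psi\|_*=\sup_x(1+x^2)(|\psi(x)|+|\psi'(x)|+|\psi''(x)|)$ is finite, and set
\[
V(t)=\inf_{\psi\in\cS}V_\psi(t),\qquad t>0.
\]
This function is nondecreasing and concave. It is at least $\sqrt2$, because
\begin{equation}
\label{eq:pyth}
\sigma^2(\psi)=2+\var\{\psi(Z)-Z^2\}\qquad\text{when }c(\psi)=1.
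\end{equation}

\begin{theorem}
\label{thm:V}
We have $V(t)>\sqrt2$ for all $t>0$, and
\[
V(t)=\sqrt2+\Bigl\{\frac4\pi+o(1)\Bigr\}\,t\log\frac1t\quad(t\to0),\qquad
V(t)=\Bigl\{\frac\pi2+o(1)\Bigr\}\frac{t}{\log t}\quad(t\to\infty).
\]
Moreover, for each $\eps>0$ there is a constant $C$ such that, for every $t>0$, some $\psi\in\cS$ has $c(\psi)=1$, $\|\psi\|_*\le(t+1/t)^C$, and $V_\psi(t)-\sqrt2\le(1+\eps)\{V(t)-\sqrt2\}$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

The two constants have a common source. The expected value of a score is an analytic function of the volatility. The variance of the score controls this function on a disc, and its sensitivity to jumps controls it on a half-plane. Interpolating between the two brings in the harmonic measure of the arc of a half-disc, which is $(4/\pi)\re\arctan w$. For other uses of complex interpolation in minimax problems, see \citet{pw}.

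The next result says that no procedure of any form improves on the best score.

\begin{theorem}
\label{thm:lower}
{\rm(a)} If $n^{1/2-o(1)}\le k\le n$, then
\[
\ell_n(k)\ge\frac{2z}{\sqrt n}\Bigl[\sqrt2+\{1-o(1)\}\{V(t_n)-\sqrt2\}\Bigr].
\]
{\rm(b)} If $t_n\to t\in(0,\infty)$ and $\Pi_n$ is calibrated with variance $v$, then $v\ge V(t)^2>2$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Deriving optimal confidence limits from a least favorable pair of models goes back to \citet{huber}; see \citet{rieder} for shrinking neighborhoods and \citet{donoho} for the duality with bias--variance problems. Here the least favorable jump processes are compound Poisson, conditioned to have at most $k$ jumps. So the loss of efficiency is caused by jumps of the most ordinary kind.

\section{Attaining the bound}
\label{S:attain}

Now let $k=n^{1/2+o(1)}$, so that $t_n+1/t_n=n^{o(1)}$. Letting $\eps\to0$ slowly in Theorem~\ref{thm:V}, we obtain scores $\psi_n\in\cS$ with
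\begin{equation}
\label{eq:psin}
c(\psi_n)=1,\qquad\|\psi_n\|_*\le n^{o(1)},\qquad V_{\psi_n}(t_n)-\sqrt2\sim V(t_n)-\sqrt2.
\end{equation}
Following \citet{mod}, we start from the no-jumps likelihood $L_n(\theta)=\theta^{-n/2}\exp\{-n\hat\theta_n/(2\theta)\}$, where $\hat\theta_n=n^{-1}\sum_iY_i^2$. Let $\Pi_n$ have density proportional to $L_n(\theta)^{1/\kappa_n}\theta^{-1}$, with temperature
\[
\kappa_n=\tfrac12\bigl\{V_{\psi_n}(t_n)+n^{-1/5}\bigr\}^2.
\]
For the shift, let $\tilde\theta_n$ be the median of the $Y_i^2$ divided by the median of $Z^2$, and define
\[
\log\check\theta_n=\log\tilde\theta_n+\frac1n\sum_{i=1}^n\psi_n\bigl(Y_i/\tilde\theta_n^{1/2}\bigr)-\Bigl(1-\frac kn\Bigr)\Psi_n(0)-\frac kn\cdot\frac{\sup\Psi_n+\inf\Psi_n}2.
\]
The modified posterior $\widetilde\Pi_n$ is obtained from $\Pi_n$ by adding $\log(\check\theta_n/\hat\theta_n)$ to $\log\theta$. It is an inverse gamma distribution, and it involves no model for the jumps.

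\begin{theorem}
\label{thm:upper}
Let $k=n^{1/2+o(1)}$. Then $d\bigl(\widetilde\Pi_n,\nm(\check\theta_n,V(t_n)^2\theta^2/n)\bigr)\to0$ in probability, uniformly over $\cP_k$. For all large $n$, the equal-tailed $1-\alpha$ credible interval of $\widetilde\Pi_n$ is valid. Its length on the log scale and $\ell_n(k)$ are both equal to
\[
\frac{2z}{\sqrt n}\Bigl[\sqrt2+\{1+o(1)\}\{V(t_n)-\sqrt2\}\Bigr].
\]
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Thus $V(t)^2$ is exactly the smallest calibrated variance when $t_n\to t\in(0,\infty)$. On either side of that case, still with $k=n^{1/2+o(1)}$, Theorem~\ref{thm:V} gives
\[
\ell_n(k)-2z\sqrt{\frac2n}\ \sim\
\begin{cases}
\dfrac4\pi\,\dfrac kn\,\log\dfrac{\sqrt n}k,&\text{if }k/\sqrt n\to0,\\[3mm]
\dfrac\pi2\,\dfrac{k}{n\log(k/\sqrt n)},&\text{if }k/\sqrt n\to\infty.
\end{cases}
\]
It also follows that a posterior calibrated with variance $2$ exists if and only if $k=o(\sqrt n)$. For sufficiency, apply Theorem~\ref{thm:upper} with $k\vee\lceil\sqrt n/\log n\rceil$ in place of $k$. For necessity, if $k\ge\rho\sqrt n$ along a subsequence for some $\rho>0$, apply Theorem~\ref{thm:lower}(b) along it with $\lfloor\rho\sqrt n\rfloor$ in place of $k$.

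\section{Comparison with standard corrections}
\label{S:compare}

It is natural to ask whether a well-tuned standard score would serve as well as $\psi_n$. Thresholding corresponds to $\psi(x)=x^21(|x|\le a)$, and the empirical characteristic function to $\psi(x)=\cos ax$. To cover other ways of down-weighting large increments, let $\mathcal T$ consist of all truncated squares together with all scores satisfying $0\le\psi(x)\le x^2$ and $c(\psi)\ge\frac12$.

\begin{theorem}
\label{thm:compare}
As $t\to0$ and $t\to\infty$, respectively,
\[
\inf_{\psi\in\mathcal T}V_\psi(t)=\sqrt2+\{2+o(1)\}\,t\log\frac1t,\qquad
\inf_{a>0}V_{\cos(a\,\cdot)}(t)=\{2+o(1)\}\frac t{\log t}.
\]
The first expansion is attained by truncated squares.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

By this criterion, as the permitted loss of efficiency tends to zero, the optimal score tolerates $\pi/2$ times as many jumps as the best threshold. The gain relies on the independence of $J$ and $W$. An increment that contains a jump still contains Gaussian noise, so the bias depends on $\psi$ only through the smoothed function $\Psi$. A score can therefore oscillate strongly in its tails at little cost in bias, and down-weighting makes no use of this freedom.

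\section{Concluding remarks}
\label{S:discuss}

We have found the price of asking that a posterior for the volatility be valid over all jump processes with at most $k=n^{1/2+o(1)}$ jumps. Misspecification on purpose loses nothing in this range, provided the correction is changed.

The results have limits. They concern equal-tailed limits and maximal length, and $k$ must be known. The $o(1)$ terms in Theorem~\ref{thm:V} may vanish slowly, and we make no claim about the gain at practical sample sizes. For $k=n^\gamma$ with $\frac12<\gamma<1$, we prove the lower bound with constant $\pi/2$ but not its attainment. For $\gamma<\frac12$, we do not determine the excess length.

\appendix
\section{Proofs}

Throughout, $\|\cdot\|$ is the norm of $L^2(\phi)$, and $C$ denotes a constant that may change from line to line.

\subsection{Proof of Theorem~\ref{thm:V}}

We first construct good scores and then show that there are no better ones. For complex $\tau$ with $|\tau|<1$, put
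\[
e_\tau(x)=(1+i\tau)^{-1/2}\exp\Bigl\{\frac{i\tau}{1+i\tau}\,\frac{x^2}2\Bigr\}.
\]
Gaussian integration gives
\begin{equation}
\label{eq:etau}
\E e_\tau(Z+\mu)=e^{i\tau\mu^2/2},\qquad\|e_\tau\|=(1-|\tau|^2)^{-1/4}.
\end{equation}
The mean function is bounded when $\tau$ lies in $\DD_+=\{|\tau|<1,\ \im\tau>0\}$, although $e_\tau$ need not be. The first lemma deals with this.

\begin{lemma}
\label{lem:runge}
For each compact $K\subset\DD_+$ there is a constant $C$ with the following property. Let $\psi=\re\int e_\tau\,\omega(d\tau)$, where $\omega$ is a complex measure on $K$ with total variation at most $M$, and $M\ge2$. Then some $\psi_1\in\cS$ has $\|\psi-\psi_1\|+\sup_\RR|\Psi-\Psi_1|\le1/M$ and $\|\psi_1\|_*\le M^C$.
\end{lemma}

\begin{proof}
Let $\chi$ map the unit disc conformally onto $\DD_+$ with $\chi(0)=i/2$, and expand $e_{\chi(w)}(x)=\sum_{j\ge0}f_j(x)w^j$. Choose $q_1<q_2<1$ with $\chi^{-1}(K)\subset\{|w|\le q_1\}$. Cauchy's formula on $|w|=q_2$ and \eqref{eq:etau} give
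\[
\|f_j\|+\sup_{\mu\in\RR}|\E f_j(Z+\mu)|\le Cq_2^{-j}.
\]
Since $e_{i/2}(x)=\sqrt2e^{-x^2/2}$, the norm $\|e_\tau\|_*$ is bounded for $\tau$ near $i/2$. So Cauchy's formula on a small circle $|w|=q_0$ gives $\|f_j\|_*\le Cq_0^{-j}$. Truncate the series at $j=N$, integrate against $\omega$, and take the real part. The error is at most $CM(q_1/q_2)^N$, and the $\|\cdot\|_*$ norm is at most $CMq_0^{-N}$. Take $N$ to be a large multiple of $\log M$.
\end{proof}

In the two constructions, fix $\delta\in(0,\frac14)$ and put $r=1-2\delta$. Constants may depend on $\delta$.

\paragraph{Upper bound as $t\to0$.}
Let $\gamma_+$ and $\gamma_-$ be the upper and lower unit semicircles, both running from $-1$ to $1$. The imaginary part of $\artanh\xi$ is bounded in the unit disc and equals $\pm\pi/4$ on $\gamma_\pm$. For $\lambda\ge1$, define
\[
F_\pm(x)=\frac1\pi\int_{\gamma_\pm}\exp\Bigl\{\frac i2\bigl(x^2\xi-\lambda\artanh\xi\bigr)\Bigr\}\frac{d\xi}{\xi^2}.
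\]
The residue at zero gives
\begin{equation}
\label{eq:res}
F_+(x)=x^2-\lambda+F_-(x).
\end{equation}
We claim that, uniformly in real $x$,
\begin{equation}
\label{eq:clip}
F_+(x)=\min(x^2-\lambda,0)+O(\lambda^{1/3}).
\end{equation}
Replace $\artanh\xi$ by $\xi$ in $F_+$. The difference of the two integrands is regular at zero, so its path can be moved to $[-1,1]$, and the change is at most
\[
\int_{-1}^1\min\{2,\lambda|\artanh\xi-\xi|\}\,\xi^{-2}\,d\xi=O(\lambda^{1/3}).
\]
Extending $\gamma_+$ along the real axis to $\pm\infty$ changes the new integral by at most $2/\pi$. The extended integral equals $\min(x^2-\lambda,0)$, as one sees by closing the path upward if $x^2\ge\lambda$ and downward otherwise. This proves \eqref{eq:clip}.

Now set $\Psi(\mu)=r^{-1}\re\E F_+(r^{1/2}\mu+\delta^{1/2}Z)$. For $|\xi|=1$,
\[
\E\exp\{i\xi(r^{1/2}\mu+\delta^{1/2}Z)^2/2\}=(1-i\delta\xi)^{-1/2}e^{i\tau(\xi)\mu^2/2},\qquad\tau(\xi)=\frac{r\xi}{1-i\delta\xi}.
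\]
Here $|\tau(\xi)|\le r/(1-\delta)<1$ and $\im\tau(\xi)=r(\im\xi+\delta)/|1-i\delta\xi|^2$. Thus $\Psi$ is the mean function of a score $\psi$ of the form in Lemma~\ref{lem:runge}, with $K=\tau(\gamma_+)$ and $M=Ce^{\pi\lambda/8}$. By \eqref{eq:res} and \eqref{eq:etau}, it is also the mean function of $x^2+\text{const}+g(x)$, where $g$ comes from $\gamma_-$ and has $\|g\|\le Ce^{-\pi\lambda/8}$. A score is determined by its mean function, whose Taylor coefficients give its Hermite coefficients. Hence, using \eqref{eq:clip} for the second bound,
\[
\var\{\psi(Z)-Z^2\}\le Ce^{-\pi\lambda/4},\qquad b(\psi)\le\lambda/r+O(\lambda^{1/3}).
\]
Take $\lambda=(4/\pi)\log(1/t)$. The score $\psi_1\in\cS$ from Lemma~\ref{lem:runge} obeys the same two bounds. So does $\psi_2=\psi_1/c(\psi_1)$, since $c(\psi_1)=1+O(t^{1/2})$. By \eqref{eq:pyth}, $\sigma(\psi_2)=\sqrt2+O(t)$, and therefore
\begin{equation}
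\label{eq:small}
V_{\psi_2}(t)\le\sqrt2+\Bigl\{\frac4{\pi r}+o(1)\Bigr\}t\log\frac1t,\qquad\|\psi_2\|_*\le t^{-C}.
\end{equation}

\paragraph{Upper bound as $t\to\infty$.}
We use a classical integral representation of the even parabolic cylinder function. Let $H(s,x)=(\cosh s)^{-1/2}\exp\{\frac i2x^2\tanh s\}$ and
\[
D(x)=\frac1{I_\lambda}\int_\RR H(s,x)e^{i\lambda s/2}\,ds,\qquad
I_\lambda=\int_\RR\frac{e^{i\lambda s/2}}{(\cosh s)^{1/2}}\,ds=\frac{|\Gamma(\frac14+\frac{i\lambda}4)|^2}{\sqrt{2\pi}}.
\]
The last identity is a beta integral in the variable $e^{2s}$, and Stirling's formula gives $I_\lambda\asymp\lambda^{-1/2}e^{-\pi\lambda/4}$ for $\lambda\ge1$. The function $D$ is real and even, with $D(0)=1$. Since $(\partial_x^2+x^2)H=-2i\,\partial_sH$, integration by parts yields
\[
D''+(\lambda+x^2)D=0.
\]
It follows that $D^2+(D')^2/(\lambda+x^2)$ is nonincreasing for $x\ge0$, so $|D|\le1$ on $\RR$.

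Put $\Psi(\mu)=-e^{-\delta\mu^2/2}D(r^{1/2}\mu)$, and move the path of integration in $D$ to $\im s=\pi/4$. There $\tanh s\in\gamma_+$ and $|e^{i\lambda s/2}|=e^{-\pi\lambda/8}$. So $\Psi$ is the mean function of a score $\psi$ of the form in Lemma~\ref{lem:runge}, with $K=r\gamma_++i\delta$ and total variation at most $C\lambda^{1/2}e^{\pi\lambda/8}$. This score has
\[
c(\psi)=(r\lambda+\delta)/2,\qquad b(\psi)\le2,\qquad\sigma(\psi)\le C\lambda^{1/2}e^{\pi\lambda/8}.
\]
Take $\lambda=(8r/\pi)\log t$, so that $\lambda^{1/2}e^{\pi\lambda/8}=o(t)$. Apply Lemma~\ref{lem:runge} with $M=t$ and let $\psi_2=\psi_1/c(\psi_1)$. Then
\begin{equation}
\label{eq:large}
V_{\psi_2}(t)\le\Bigl\{\frac\pi{2r^2}+o(1)\Bigr\}\frac t{\log t},\qquad\|\psi_2\|_*\le t^C.
\end{equation}

\paragraph{Tools for the lower bounds.}
Let $g$ be a score. Its mean function $G(\zeta)=\E\{g(Z)e^{\zeta Z-\zeta^2/2}\}$ is even and entire, and $|G(\zeta)|\le\|g\|e^{|\zeta|^2/2}$ by Cauchy--Schwarz. Hence $m(v)=\E G(v^{1/2}Z)$ is holomorphic in the unit disc, with
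\begin{equation}
\label{eq:disc}
|m(v)|\le\|g\|(1-|v|)^{-1/2},\qquad|v|<1.
\end{equation}
If $G$ grows at most polynomially on $\RR$, then $m$ continues to the right half-plane by
\begin{equation}
\label{eq:half}
m(v)=(2\pi v)^{-1/2}\int_\RR G(x)e^{-x^2/(2v)}\,dx,\qquad\re v>0.
\end{equation}
We combine these through a case of the two-constants theorem.

\begin{lemma}
\label{lem:two}
Let $f$ be holomorphic near the half-disc $\{|p|\le R,\ \re p\ge0\}$. Suppose that $|f(p)|\le A|1+p|$ on the diameter and $|f(p)|\le Ae^{aR}$ on the arc, where $a\in\RR$. Then, inside the half-disc,
\[
|f(p)|\le A|1+p|\exp\bigl\{(4a/\pi)\,R\re\arctan(p/R)\bigr\}.
\]
\end{lemma}

\begin{proof}
The function $\re\arctan(p/R)$ is bounded, and apart from the two corners it equals $0$ on the diameter and $\pi/4$ on the arc. Apply the maximum principle to the bounded function $f(p)(1+p)^{-1}\exp\{-(4a/\pi)R\arctan(p/R)\}$.
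\end{proof}

We will let $R\to\infty$, in which case $R\arctan(p/R)\to p$ locally uniformly.

\paragraph{Lower bound as $t\to0$.}
Choose $\psi\in\cS$, depending on $t$, with $c(\psi)=1$ and $V_\psi(t)\le V(t)+t$. Let $g(x)=x^2-1-\psi(x)+\Psi(0)$. By \eqref{eq:pyth} and \eqref{eq:small}, $\|g\|^2\le Ct\log(1/t)=:e^{-L}$, and $L\sim\log(1/t)$. Since $V(t)+t\ge\sqrt2+tb(\psi)$, it suffices to show that if $b(\psi)\le b_0L$ along a sequence $t\to0$, then $b_0\ge4/\pi$.

The functions $u_L(y)=\{\Psi(\sqrt{Ly})-\Psi(0)\}/L$, $y\ge0$, take values in intervals of length $b_0$ containing zero. Along a subsequence they converge weak-$*$ in $L^\infty(0,\infty)$ to some $u$ with essential oscillation at most $b_0$. Substituting $x^2=Ly$ in \eqref{eq:half} gives
\[
\Lambda_L(p):=\int_0^\infty\frac{y-u_L(y)}{\sqrt y}\,e^{-py}\,dy=\frac1L\Bigl(\frac\pi p\Bigr)^{1/2}m\Bigl(\frac L{2p}\Bigr),\qquad\re p>0.
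\]
On $\re p\ge1$ the integral is bounded uniformly in $L$. Fix $\eps>0$ and put $R=(1+\eps)L/2$. If also $|p|\ge R$, then $|\Lambda_L(p)|\le Ce^{-L/2}$ by \eqref{eq:disc}. Apply Lemma~\ref{lem:two} to $\Lambda_L(1+p)$ with $a=-1/(1+\eps)$, and let $L\to\infty$. The Laplace transform $\Lambda$ of $\{y-u(y)\}/\sqrt y$ then satisfies
\[
|\Lambda(p)|\le C|p|e^{-y_0\re p}\quad\text{for }\re p>1,\qquad y_0=\frac4{\pi(1+\eps)}.
\]
The third primitive of $\{y-u(y)\}/\sqrt y$ has transform $\Lambda(p)/p^3$. Inverting along $\re p=x$ bounds this primitive by $Ce^{(y-y_0)x}$ for every $x>1$, so it vanishes for $y<y_0$. Thus $u(y)=y$ almost everywhere on $(0,y_0)$, and $b_0\ge y_0$. Let $\eps\to0$.

\paragraph{Lower bound as $t\to\infty$.}
Choose $\psi\in\cS$ with $c(\psi)=1$ and $V_\psi(t)\le V(t)+1$, and put $L=\log t$. By \eqref{eq:large}, $\sigma(\psi)\le e^L$ for large $t$. Since $V(t)+1\ge tb(\psi)$, it suffices to show that if $b(\psi)\le b_0/L$ along a sequence $t\to\infty$, then $b_0\ge\pi/2$.

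Let $g=(2L/b_0)\{\psi-\frac12(\sup\Psi+\inf\Psi)\}$. Then $|G|\le1$ on $\RR$, $G''(0)=4L/b_0$, and $\|g\|\le CLe^L$. Put $m_L(v)=m(v/L)$, so that $m_L'(0)=2/b_0$. By \eqref{eq:half} and \eqref{eq:disc},
\[
|m_L(v)|\le(|v|/\re v)^{1/2}\quad(\re v>0),\qquad|m_L(v)|\le CL^{3/2}e^L\quad(|v|\le L-1).
\]
The first bound controls $m_L$ on $\re v\ge1$. For $\re v<1$, apply Lemma~\ref{lem:two} to $m_L(1-p)$ with $R=L-2$ and any $a>1$. This shows that the $m_L$ are eventually bounded on each compact set. It also shows that a subsequential limit $m_\infty$ is entire, of exponential type at most $4/\pi$. In particular, $\limsup_j|m_\infty^{(j)}(0)|^{1/j}\le4/\pi$, so
\[
U(\zeta)=\sum_{j\ge0}2^jm_\infty^{(j)}(0)\frac{\zeta^{2j}}{(2j)!}
\]
has exponential type at most $(8/\pi)^{1/2}$. Termwise integration gives $\E U(v^{1/2}Z)=m_\infty(v)$ for $v>0$.

Along a further subsequence, $G(x/\sqrt L)$ converges weak-$*$ in $L^\infty(\RR)$ to an even function $u$ with $|u|\le1$. Then $\E u(v^{1/2}Z)=m_\infty(v)$ for $v>0$ as well. Uniqueness of Laplace transforms gives $U=u$ almost everywhere, so $|U|\le1$ on $\RR$. Bernstein's inequality \citep[Ch.~11]{boas} states that an entire function $f$ of exponential type at most $a$, bounded on $\RR$, has $\sup_\RR|f'|\le a\sup_\RR|f|$. Applying it twice gives $4/b_0=U''(0)\le8/\pi$, as required.

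\paragraph{Conclusion.}
Letting $\delta\to0$ in \eqref{eq:small} and \eqref{eq:large} completes both expansions. The first expansion and monotonicity give $V(t)-\sqrt2\ge\min(t,1)/C>0$. For the last assertion, \eqref{eq:small} and \eqref{eq:large} with a small fixed $\delta$ provide the scores for all $t$ outside a compact subset of $(0,\infty)$. On that subset finitely many scores suffice, since $V$ and each finite $V_\psi$ are continuous. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The plan is to find a change in the jump distribution that hides as much as possible of a change in the volatility. Write $t=t_n$.

\paragraph{The least favorable direction.}
By definition, $V(t)c(\psi)\le\sigma(\psi)+tb(\psi)$ on $\cS$. Embed $\cS$ in $L^2(\phi)\times C_0(\RR)$ by $\psi\mapsto(\psi,\Psi)$, and give the product the seminorm $\{\var f(Z)\}^{1/2}+t(\sup F-\inf F)$. The Hahn--Banach and Riesz theorems provide a function $h$ and a signed measure $\nu$ such that
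\[
V(t)c(\psi)=\E\{h(Z)\psi(Z)\}+t\int\Psi\,d\nu,\qquad\psi\in\cS.
\]
Here $\E h(Z)=0$, $\|h\|\le1$, and $|\int F\,d\nu|\le\sup F-\inf F$ on $C_0(\RR)$. We may symmetrize $h$ and $\nu$. Taking $0\le F\le1$ shows that the positive and negative parts $\nu_0$ and $\nu_1$ of $\nu$ have mass at most one. Since $\cS$ contains all even test functions,
\begin{equation}
\label{eq:dual}
\tfrac12V(t)\phi''+t(\nu_1-\nu_0)*\phi=h\phi\quad\text{almost everywhere}.
\end{equation}
Integrating shows that $\nu_0$ and $\nu_1$ have equal mass. After adding the same atom at zero to both, they are probability measures.

We need slightly more than two moments, so we smooth $h$. Fix $r\in(0,1)$; from now on constants may depend on $r$ and $\alpha$ but not on $t$. Let $O_rh(x)=\E h(rx+\sqrt{1-r^2}Z)$. This operator multiplies the $j$th Hermite polynomial by $r^j$, so $\|O_rh\|\le r^2$, because $h$ is even and centered. The hypercontractive inequality of \citet{nelson} states that $\|O_rh\|_{L^p(\phi)}\le\|h\|$ for $p\le1+r^{-2}$.

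Pass both sides of \eqref{eq:dual}, as signed measures, through the Markov kernel $x\mapsto rx+\sqrt{1-r^2}Z$. Then multiply by $r$ and add $(1-r^3)\phi''/\sqrt2$. Writing $\nu_j'$ for the image of $\nu_j$ under $\mu\mapsto r\mu$, we get
\begin{equation}
\label{eq:dual2}
\tfrac12\bar V\phi''+rt(\nu_1'-\nu_0')*\phi=g\phi,\qquad\bar V=\sqrt2+r^3\{V(t)-\sqrt2\},
\end{equation}
where $g=rO_rh+(1-r^3)(x^2-1)/\sqrt2$. Thus $\E g(Z)=0$, $\|g\|\le1$, and $\E|g(Z)|^p\le C$ for $p=\min(3,1+r^{-2})>2$.

\paragraph{A path of models.}
Let $\theta_0=\min\Theta$ and $\Delta=2z\bar V/\sqrt n$. Since $k\le n$, Theorem~\ref{thm:V} gives $\Delta\to0$. For $u\in[0,1]$, let $\Q_u$ be the model with $\beta=0$, volatility $\theta_0(1+u\Delta)$, and compound Poisson jumps of rate $rk$ and size $(\theta_0/n)^{1/2}\mu$, where $\mu\sim(1-u)\nu_0'+u\nu_1'$. More than $k$ jumps occur with probability $O(1/k)$, so $\Q_u$ is within $O(1/k)$ in total variation of a member of $\cP_k$ with the same volatility.

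Under $\Q_u$, the $Y_i/\theta_0^{1/2}$ are independent with density $\phi*R_u$, where $R_u$ is the convolution of $\nm(0,u\Delta)$ with a compound Poisson law of rate $rk/n=2zrt/\sqrt n$. This density is continuously differentiable in $u$ as an element of $L^1(\RR)$. By \eqref{eq:dual2},
\[
\partial_u(\phi*R_u)=\Bigl\{\frac\Delta2\phi''+\frac{rk}n(\nu_1'-\nu_0')*\phi\Bigr\}*R_u=\frac{2z}{\sqrt n}(g\phi)*R_u.
\]
Represent $Y_i/\theta_0^{1/2}$ as $Z_i+\xi_i$, with all $Z_i\sim\nm(0,1)$ and $\xi_i\sim R_u$ independent. For any event $A$ determined by the data, $q(u)=\Q_u(A)$ then satisfies
\[
q'(u)=2z\,\E(1_AS_n),\qquad S_n=n^{-1/2}\sum_{i=1}^ng(Z_i).
\]
For a $1$-Lipschitz function $f$, smoothing at scale $\eta$ and applying Lindeberg's replacement argument give $|\E f(S_n)-\E f(\|g\|Z)|\le C(\eta+\eta^{1-p}n^{1-p/2})$. With $\eta=n^{-\gamma}$ and $\gamma=(p-2)/(2p)\le\frac16$, this is $O(n^{-\gamma})$. Taking $a=\Phi^{-1}(1-q)$ and using $\|g\|\le1$, we get
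\[
\E(1_AS_n)\le aq+\E(S_n-a)_+\le aq+\E(Z-a)_++Cn^{-\gamma}=\phi(a)+Cn^{-\gamma}.
\]
The same holds for $-S_n$. Consequently,
\begin{equation}
\label{eq:speed}
\Bigl|\frac d{du}\Phi^{-1}(q(u))\Bigr|\le2z+Cn^{-\gamma}\qquad\text{whenever }q(u)\in[\alpha/2,\,3/4].
\end{equation}

\paragraph{Consequences for intervals.}
For $w\in(0,\frac12)$, put $\theta_\pm=\theta_0\{1+(\frac12\pm w)\Delta\}$. For a valid interval, $\Q_{1/2-w}(\underline\theta>\theta_-)$ and $\Q_{1/2+w}(\overline\theta<\theta_+)$ are at most $\Phi(-z)+O(1/k)$. Applying \eqref{eq:speed} to both events gives
\begin{equation}
\label{eq:cover}
\Q_{1/2}\bigl(\underline\theta\le\theta_-,\ \overline\theta\ge\theta_+\bigr)\ge1-2\Phi\bigl(-z(1-2w)+Cn^{-\gamma}\bigr).
\end{equation}
For $w=\frac12-n^{-\gamma/2}$ and large $n$ the right side is positive, so
\[
\ell_n(k)\ge\log(\theta_+/\theta_-)\ge\frac{2z\bar V}{\sqrt n}\bigl\{1-C(n^{-\gamma/2}+\Delta)\bigr\}.
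\]
The error $\bar V(n^{-\gamma/2}+\Delta)$ is $o(V(t)-\sqrt2)$. Indeed, for $t\ge1$ we have $\bar V\le C\{V(t)-\sqrt2\}$, while for $t\le1$ we have $\bar V\le C$, $\Delta=O(n^{-1/2})$ and $V(t)-\sqrt2\ge n^{-o(1)}$. Letting $r\to1$ proves (a).

For (b), keep $w$ fixed and let $t$ now denote the limit of $t_n$. The credible interval satisfies \eqref{eq:cover} with $o(1)$ in place of $Cn^{-\gamma}$. So its length is at least $2w\theta_0\Delta$ with $\Q_{1/2}$-probability bounded away from zero. The normal approximation gives $\sqrt n(\overline\theta-\underline\theta)\to2z\theta_0\sqrt v$ in $\Q_{1/2}$-probability. Hence $\sqrt v\ge2w[\sqrt2+r^3\{V(t)-\sqrt2\}]$. Let $w\to\frac12$ and $r\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We condition on $J$, and all bounds are uniform over $\cP_k$. Write $\psi=\psi_n$, $\sigma=\sigma(\psi)$ and $b=b(\psi)$. By \eqref{eq:psin}, $\sigma$, $b$ and $\kappa_n$ are at most $n^{o(1)}$. The variables $x_i=Y_i/\theta^{1/2}$ are independent normal with unit variance. Outside a set $I$ of exactly $k$ indices, they have a common mean of order $n^{-1/2}$.

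Put $S(a)=n^{-1}\sum_i\psi(e^{-a/2}x_i)$ and $a_n=\log(\tilde\theta_n/\theta)$. Then $|S''|\le\|\psi\|_*$ and $S'(0)=-(2n)^{-1}\sum_ix_i\psi'(x_i)$, while $\E\{Z\psi'(Z)\}=2c(\psi)=2$. Since $k/n=n^{-1/2+o(1)}$, Hoeffding's inequality, applied to the empirical distribution function of the $x_i^2$ and to $S'(0)$, gives
\[
|a_n|+|S'(0)+1|\le n^{-1/2+o(1)}
\]
with probability $1-O(1/n)$. On this event, $|a_n+S(a_n)-S(0)|\le n^{-1+o(1)}$.

The sum $\sum_{i\in I}\psi(x_i)$ has mean between $k\inf\Psi$ and $k\sup\Psi$. With probability $1-O(1/n)$, it is within $\|\psi\|_*\sqrt k\log n$ of its mean. As $k/(2\sqrt n)=zt_n$, it follows that, with probability $1-O(1/n)$,
\begin{equation}
\label{eq:expand}
\bigl|\sqrt n\log(\check\theta_n/\theta)-\sigma\zeta_n\bigr|\le zt_nb+n^{-1/4+o(1)},\qquad
\zeta_n=\frac1{\sigma\sqrt n}\sum_{i\notin I}\{\psi(x_i)-\Psi(0)\}.
\end{equation}
The summands of $\zeta_n$ are independent, identically distributed and bounded by $2\|\psi\|_*$. Their mean is $O(\|\psi\|_*/n)$, because $\Psi$ is even, and their standard deviation is $\sigma+O(\|\psi\|_*n^{-1/2})$. By the Berry--Esseen theorem, $\sup_x|\prob(\zeta_n\le x)-\Phi(x)|\le n^{-1/2+o(1)}$.

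Under $\widetilde\Pi_n$, the ratio of $\check\theta_n$ to the volatility has a gamma distribution with shape and rate $n/(2\kappa_n)=n^{1-o(1)}$. The Berry--Esseen theorem for this distribution shows that the credible limits on the log scale are
\[
\log\check\theta_n\pm zn^{-1/2}(\sigma+t_nb+n^{-1/5})+O(\kappa_n/n),
\]
with nonrandom remainders. By \eqref{eq:expand}, each error probability in \eqref{eq:valid} is, for large $n$, at most
\[
1-\Phi\Bigl(z+\frac{zn^{-1/5}}{2\sigma}\Bigr)+n^{-1/2+o(1)}<\frac\alpha2.
\]
Averaging over $J$ proves validity. The formula for the length follows from \eqref{eq:psin} and $n^{-1/5}=o(V(t_n)-\sqrt2)$. Together with Theorem~\ref{thm:lower}(a), it gives the formula for $\ell_n(k)$.

Finally, a standardized inverse gamma density converges to $\phi$ as the shape grows, so $d\bigl(\widetilde\Pi_n,\nm(\check\theta_n,2\kappa_n\check\theta_n^2/n)\bigr)\to0$ by Scheff\'e's lemma. We have $2\kappa_n\sim V(t_n)^2$, and $\check\theta_n/\theta\to1$ uniformly in probability by \eqref{eq:expand}. This proves the normal approximation. \qed

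\subsection{Proof of Theorem~\ref{thm:compare}}

For $\psi(x)=x^21(|x|\le a)$ with $a^2=(2+\eps)\log(1/t)$, we have $\|\psi-x^2\|^2=o(t)$, $c(\psi)=1+o(t^{1/2})$ and $b(\psi)\le a^2$. With \eqref{eq:pyth}, this gives the upper bound in the first expansion.

For the lower bound, let $\psi\in\mathcal T$ satisfy $V_\psi(t)\le\sqrt2+3t\log(1/t)$, and put $g=x^2-1-\{\psi-\Psi(0)\}/c(\psi)$. By \eqref{eq:pyth}, $\|g\|^2\le Ct\log(1/t)$. If $\psi$ is a truncated square, then $g-x^2$ is constant beyond the threshold, so the threshold must diverge as $t\to0$ and $c(\psi)\to1$. We may therefore assume $c(\psi)\ge\frac12$. Since $\psi\ge0$ and $\Psi(0)\le1$, this gives $g(x)\le x^2+1$.

Choose $\mu>0$ with $\mu^2=1+b(\psi)/c(\psi)$. Then $1\le\E g(Z+\mu)\le\|g\|e^{\mu^2/2}$, so $\mu\to\infty$. By the upper bound on $g$, the event $|Z|>\mu^{1/2}$ contributes at most $o(1)$ to $\E g(Z+\mu)$. On its complement, Cauchy--Schwarz gives
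\[
1-o(1)\le\|g\|\Bigl\{\int_{|x-\mu|\le\mu^{1/2}}\frac{\phi(x-\mu)^2}{\phi(x)}\,dx\Bigr\}^{1/2}\le\|g\|\exp\bigl(\tfrac14\mu^2+\tfrac12\mu^{3/2}\bigr).
\]
Hence $b(\psi)/c(\psi)\ge\{2-o(1)\}\log(1/t)$, which proves the first expansion.

For $\psi(x)=\cos ax$ we have $\Psi(\mu)=e^{-a^2/2}\cos a\mu$ and $\sigma(\psi)=(1-e^{-a^2})/\sqrt2$, so
\[
V_\psi(t)=\frac{2\sqrt2\sinh(a^2/2)}{a^2}+\frac{4t}{a^2}.
\]
Taking $a^2=(2-\eps)\log t$ gives the upper bound. If $a^2\le(2+\eps)\log t$, the second term gives the lower bound. Otherwise the first term exceeds $t$ for large $t$. \qed

\end{document}
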